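# Anatomy under KL-Divergence: A Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anatomy (Xiao and Tao, VLDB 2006) publishes an $l$-diverse partition of a table with $n$ tuples, and its reconstruction error can be minimized within a factor $1+1/n$. Its authors left the minimization of KL-divergence to future work. We determine how much of their guarantee survives for the divergence between the true and the reconstructed joint distributions.

Let $D_0$ be the least divergence of any distribution in which no sensitive value has conditional probability above $1/l$. For every table that admits an $l$-diverse partition, we find one in polynomial time with divergence at most $D_0+2.43$. The original algorithm can exceed $D_0$ by $\ln l$. On large tables with $D_0\le\varepsilon$, the worst-case excess of the best anatomy over $D_0$ is $\Theta(\delta(1+\ln\min\{l,1/\delta\}))$, where $\delta=\min\{1,\sqrt{l\varepsilon}\}$, and a polynomial-time algorithm attains this bound.

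For fixed $l$, that algorithm has additive error $O(\sqrt{OPT})$ and approximation ratio $O(n)$. For every $l\ge4$, neither exponent can be improved unless P = NP. Our lower bounds use sensitive domains that grow with the table.

## 1. INTRODUCTION

Anatomy [11] divides a table, called the *microdata*, into *QI-groups*. It releases the exact quasi-identifier (QI) values and group number of every tuple, together with a histogram of the sensitive values in every group. The partition must be *$l$-diverse*: no sensitive value may account for more than $1/l$ of a group.

Many partitions meet this requirement. Xiao and Tao choose among them by the *reconstruction error* (RCE), a squared error summed over individual tuples. They prove that RCE is at least $n(1-1/l)$, and that their algorithm *Anatomize* is within a factor $1+1/n$ of this bound. They close by suggesting that pattern mining may call for other objectives, such as KL-divergence.

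### 1.1 What RCE Does Not Measure

Consider Table 1 with $l=2$.

| tuple | Age | Zipcode | Disease |
|---|---|---|---|
| 1 | 23 | 11000 | flu |
| 2 | 23 | 11000 | bronchitis |
| 3 | 65 | 25000 | gastritis |
| 4 | 65 | 25000 | dyspepsia |

**Table 1: Microdata with repeated QI-values**

From the partition $\{1,2\},\{3,4\}$, an analyst recovers the joint distribution of the attributes exactly. From $\{1,3\},\{2,4\}$, the analyst concludes that disease is independent of age. Both partitions have the minimum RCE, but their KL-divergences are $0$ and $\ln2$.

*Anatomize* cannot tell the two apart, because it forms groups without reading the QI-values. More generally, run it on $l^2$ tuples with distinct sensitive values, and let each QI vector occur once in each resulting group. The divergence is $\ln l$, although $0$ is achievable.

Repeated QI-values are common. The OCC-3 data in [11] has at least 100,000 tuples and at most $78\cdot2\cdot17=2652$ QI vectors.

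### 1.2 Rationale of the Barrier

Suppose that $l=2$, and that the people with some QI vector have two diseases, with counts $h+1$ and $h-1$. The counts $(h,h)$ would respect the privacy limit, at a divergence of order $1/h^2$ per tuple.

Anatomy cannot edit counts. It has to group some of these people with others, and the analyst then attributes to each side diseases that only the other side has. Such false entries cost order $1/h$ per tuple, the square root of the previous figure. They can be avoided if suitable partners share enough diseases. We will see that choosing the partners can encode satisfiability.

### 1.3 Contributions

Write $OPT$ for the least divergence of an $l$-diverse partition. Write $D_0\le OPT$ for the least divergence of any distribution that respects the limit $1/l$, whether or not it comes from a partition. Define
$$F_l(\delta)=\delta\,\bigl(1+\ln\min\{l,1/\delta\}\bigr),\qquad F_l(0)=0 .$$
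All tables are assumed to admit an $l$-diverse partition.

First, we determine the cost of using a partition, up to absolute constants. For all $l\ge2$ and $\varepsilon>0$, some arbitrarily large tables with $D_0\le\varepsilon$ have $OPT-D_0=\Omega(F_l(\min\{1,\sqrt{l\varepsilon}\}))$ (Theorem 1). A polynomial-time algorithm matches this bound as $n\to\infty$ (Theorem 2).

Second, a variant of the algorithm has the same RCE as *Anatomize* and divergence at most $D_0+2.43$, for every $l$ (Theorem 3).

Third, the square root persists when an algorithm is compared only with the best partition. For fixed $l$, we achieve $OPT+O(\sqrt{OPT})$ and ratio $O(n)$ (Corollary 1). For every $l\ge4$, it is NP-hard to improve the order of the additive term or to achieve ratio $n^{1-\beta}$ for a constant $\beta>0$ (Theorem 4). For even $l\ge4$, the hardness also matches the algorithm's dependence on $l$, up to a logarithmic factor.

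The lower bounds use a number of sensitive values proportional to $n$. The privacy guarantee throughout is that of [11], where an adversary regards all assignments within a group as equally likely.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 gives the lower bound and the algorithms. Section 5 proves hardness, and Section 6 concludes.

## 2. RELATED WORK

The $l$-diversity principle is due to Machanavajjhala et al. [8]. Kifer and Gehrke [4] proposed measuring utility by the KL-divergence between the microdata and the distribution reconstructed from a release. This is the measure that [11] cites and that we study. Ghinita et al. [3] give heuristics that take QI-values into account when forming $l$-diverse groups.

Earlier approximation results concern other objectives. Xiao, Yi and Tao [13] prove that minimizing the number of suppressed cells under $l$-diversity is NP-hard for $l\ge3$, and give an $(l\cdot d)$-approximation for $d$ QI attributes. The first phase of our algorithm shares their idea of starting from tuples with identical QI-values and moving few of them. Liang and Yuan [7] give further complexity results for suppression. Li, Yi and Zhang [6] approximate the maximum radius of diverse clusters.

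These objectives penalize a group for mixing QI-values. Under KL-divergence a mixed group can be lossless, so their reductions and guarantees do not transfer. We know of no earlier approximation guarantee or inapproximability result for anatomy under this measure.

An adversary who reasons about the grouping algorithm can learn more than $l$-diversity suggests [10, 12]. We claim no protection against such an adversary. Our lower bounds continue to hold if protection is required in addition to $l$-diversity.

Our proofs use Landau's count of tournament scores [5], Feige's bounded-occurrence version of 3SAT [2], the standard replacement of a variable by copies linked by implications (cf. [9]), and rounding at a random threshold.

## 3. FORMALIZATION

### 3.1 Concepts

The microdata $T$ has $n$ tuples, and $l\ge2$ is an integer. The *value* of a tuple means its sensitive value. We assume that $T$ is *eligible*: every value occurs at most $n/l$ times. This is equivalent to the existence of an $l$-diverse partition.

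A *class* is a maximal set of tuples with identical QI-values. Class $x$ has $m_x$ tuples, of which $N(x,v)$ have value $v$. The pair $(x,v)$ is a *cell*. A group $G$ has $c_G(v)$ tuples with value $v$.

**DEFINITION 1. (Divergence)** *The counts reconstructed from a partition, and the divergence of that partition, are*
$$\hat N(x,v)=\sum_G\frac{|G\cap x|}{|G|}\,c_G(v),\qquad D=\frac1n\sum_{x,v}N(x,v)\ln\frac{N(x,v)}{\hat N(x,v)}.$$
*$OPT$ is the minimum of $D$ over all $l$-diverse partitions.*

Here $\hat N$ is the sum of the reconstructed pdfs in Equation 11 of [11]. It is also the estimate used there for COUNT queries. It has the same row and column sums as $N$. We call $|G\cap x|/|G|$ the *weight* of $x$ in $G$.

**DEFINITION 2. (Floor)** *$D_0$ is the minimum of $\frac1n\sum_{x,v}N(x,v)\ln\frac{N(x,v)}{Q(x,v)}$ over all $Q$ with $0\le Q(x,v)\le m_x/l$ and $\sum_vQ(x,v)=m_x$.*

For an $l$-diverse partition, $Q=\hat N$ is feasible, so $D_0\le OPT$. By the chain rule for divergence, $D_0$ also bounds from below every publication method whose reconstructed conditional probabilities are at most $1/l$.

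### 3.2 Basic Facts

We use standard inequalities for nonnegative vectors [1]. If $\sum s_i=S$ and $\sum t_i\le U$, the log-sum inequality gives
$$\sum s_i\ln(t_i/s_i)\le S\ln(U/S).\tag{1}$$
If both vectors sum to $S$, the Pinsker and $\chi^2$ inequalities give
$$\frac1{2S}\Bigl(\sum|s_i-t_i|\Bigr)^2\le\sum s_i\ln\frac{s_i}{t_i}\le\sum\frac{(s_i-t_i)^2}{t_i}.\tag{2}$$
In particular, each value contributes a nonnegative amount to $D$.

Let $\psi(s,t)=s\ln(s/t)-s+t\ge0$. Then $nD=\sum_{x,v}\psi(N,\hat N)$, and likewise for $Q$. Moreover,
$$\psi(0,t)=t,\qquad\psi(s,t)\ge\frac{(s-t)^2}{2s}\quad\text{for }t\le s.\tag{3}$$

**LEMMA 1.** *A value that occurs exactly $n/l$ times fills exactly $1/l$ of every group of an $l$-diverse partition. If such a value exists, all group sizes are therefore multiples of $l$.*

PROOF. The inequalities $c_G(v)\le|G|/l$ add up to an equality. □

## 4. A WORST-CASE OPTIMAL ANATOMIZING ALGORITHM

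### 4.1 Lower Bound of Divergence

**THEOREM 1.** *Let $l\ge2$, $\varepsilon>0$ and $\delta=\min\{1,\sqrt{l\varepsilon}\}$. There are arbitrarily large eligible tables with $D_0\le\varepsilon$ and $OPT\ge D_0+F_l(\delta)/4096$.*

PROOF. Set $j=\lceil\delta l/4\rceil$, $h=\lceil64j/(l\delta)\rceil$ and $\xi=j/(lh)$. Then
$$j\le l/2,\qquad h\ge16,\qquad \delta/128\le\xi\le\delta/64,\qquad l/j\ge\min\{l,1/\delta\}.$$
For any $K\ge1$, take $K$ *long* classes of size $lh+j$ and $K$ *short* classes of size $lh-j$. Every class has $h$ tuples with a common value $\star$. All other tuples are called *ordinary*, and their values are distinct throughout the table. Thus $n=2Klh$, and Lemma 1 applies to $\star$.

**The floor.** In a class of size $m$, let $Q$ put mass $m/l$ on $\star$ and spread the rest evenly over the class's ordinary values. This is feasible because $m-h\ge l-1$. By (2), the class contributes at most $j^2/((l-1)m)\le4j^2/(l^2h)$ to $nD_0$. Hence
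$$D_0\le4\xi^2/l\le\min\{\varepsilon,\ \xi/32\}.$$

**The optimum.** Fix an $l$-diverse partition. An ordinary tuple of class $x$ in group $G$ has *cost* $\ln(|G|/|G\cap x|)$, and $nD$ is at least the total cost. Let each group be *owned* by one class of maximum weight in it.

The function $\varphi(t)=t(1+\ln\max\{1,l/t\})$ is increasing. We charge at least $\varphi(j)/4$ to every long class $x$.

*Case 1: the groups owned by $x$ have total size at least $l(h+1)$.* They contain at least $l-j\ge l/2$ tuples of other classes. Each such group $G$ has at least $|G|/2$ ordinary tuples. Each of these costs at least $\ln(|G|/|G\cap x|)\ge|G\setminus x|/|G|$, because $x$ has maximum weight. Their total cost is thus at least $l/4\ge\varphi(j)/4$.

*Case 2: the total size is at most $lh$.* The owned groups contain at most $(l-1)h$ ordinary tuples. So $t\ge j$ ordinary tuples of $x$ lie in groups that $x$ does not own. In such a group, the weight of $x$ is at most $1/2$, and also at most $t/|G|+1/l\le2t/l$. These tuples cost at least
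$$t\ln\max\{2,\,l/(2t)\}\ge\varphi(t)/4\ge\varphi(j)/4.$$

A tuple's cost is charged at most twice, to its own class and to the owner of its group. Therefore
$$D\ge\frac{K\varphi(j)}{8n}=\frac{\xi}{16}\Bigl(1+\ln\frac lj\Bigr).$$
Subtracting $D_0\le\xi/32$ gives the theorem. □

### 4.2 The Algorithm

A tuple *fits* a group if its value does not occur there.

**DEFINITION 3. (Plan/Seating)** *A plan is a partition into groups of at least $l$ tuples with distinct values, in which each tuple is marked as a resident or a guest. The residents of any one group must belong to a single class. A seating redistributes the guests so that every group keeps its size and still has distinct values.*

Every seating is $l$-diverse. The algorithm in Figure 1 builds a plan with few guests and then seats them. We write $h_x=\max_vN(x,v)$ and $q=\lfloor n/l\rfloor$.

```
Algorithm KL-Anatomize (T, l)
/* Lines 1-7 create a plan */
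1. for each class x, sort its tuples by value and deal them
     cyclically into h_x new groups
2. if there are more than q groups
3.   keep the q largest; move every tuple of the others
       to a kept group that it fits
4. while some group G has fewer than l tuples
5.   move into G a tuple that fits it, taken from a group
       with more than l tuples
6. cut each group of 2l or more tuples into groups of
     l to 2l-1 tuples
7. mark the tuples moved at Lines 3 and 5 as guests
/* Line 8 seats the guests */
8. compute a canonical seating and return its anatomized tables
```
**Figure 1: The anatomizing algorithm**

**Plan creation.** Let $E=\sum_x\max\{0,\,lh_x-m_x\}$.

**PROPERTY 1.** *Lines 1–7 produce a plan with at most $2E+l$ guests. Furthermore,*
$$nD_0\ge\frac{E^2}{2l(n+E)}.\tag{4}$$

PROOF. After Line 1, every group has distinct values, and the groups of a class differ in size by at most one. The total shortfall of group sizes below $l$ is therefore $E$. If there are $b$ groups, then $lb\le n+E$.

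If $b>q$, the average group size is below $l$. The $b-q$ smallest groups then contain at most $(b-q)l<E+l$ tuples. Each of these tuples fits some kept group, since its value occurs at most $q$ times.

At most $q$ groups now remain. Whenever one has fewer than $l$ tuples, another has more than $l$, and the latter contains a value missing from the former. Every execution of Line 5 reduces the shortfall by one, so there are at most $E$ executions.

For (4), consider a class with $E_x=lh_x-m_x>0$. At its most frequent value, a feasible $Q$ is at most $h_x-E_x/l$. By (3), that cell contributes at least $E_x^2/(2l(m_x+E_x))$. Sum over these classes and apply the Cauchy–Schwarz inequality. □

**Seating.** Number the classes $1,2,\dots$ and the groups $G_1,\dots,G_p$. Let $\sigma_i$ be the sum of the class numbers of the guests in $G_i$. A seating is *canonical* if it minimizes $(\sigma_1,\dots,\sigma_p)$ lexicographically.

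A canonical seating is a minimum-cost integral flow. Each guest with value $v$ sends one unit to a node $(G_i,v)$, which exists only if no resident of $G_i$ has value $v$. That node passes at most one unit to $G_i$, whose demand is its number of guests. Sending a guest of class $x$ to $G_i$ costs $x(n^2+1)^{p-i}$. Since $\sigma_i\le n^2$, these costs enforce the lexicographic order. The computation takes polynomial time.

The next two properties explain why this seating is useful. Each guest will either sit with many classmates or have its value present in the groups of many classmates, in an average sense. Both circumstances make $\hat N$ large at its cell.

A *bundle* is a nonempty set consisting of all guests of one class in one group. The bundle of class $x$ in $G_i$ is *loose* if there is a $j>i$ such that some guest of $x$ in $G_i$ fits $G_j$ and some guest of $x$ in $G_j$ fits $G_i$. Choose one such $G_j$ as the bundle's *partner*. Guests outside loose bundles are *firm*.

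**PROPERTY 2.** *A canonical seating has fewer than $p$ loose bundles.*

PROOF. Draw an arc $G\to G'$ if some guest of $G$ fits $G'$. Moving one such guest along every arc of a simple directed cycle gives another seating. Let $H_i$ be the digraph induced by $G_i,\dots,G_p$, and let $\kappa_i$ be its number of strongly connected components, with $\kappa_{p+1}=0$.

We claim that the loose bundles in $G_i$ have partners in different components of $H_{i+1}$. Suppose instead that the bundles of classes $x<x'$ have partners $G_j$ and $G_{j'}$ in the same component. Take a simple path from $G_{j'}$ to $G_j$ in $H_{i+1}$, of length zero if $j=j'$. Move a guest of $x'$ from $G_i$ to $G_{j'}$, move guests along the path, and move a guest of $x$ from $G_j$ to $G_i$. This lowers $\sigma_i$ and leaves the earlier groups unchanged, a contradiction.

Each partner is joined to $G_i$ by arcs in both directions. So if $G_i$ has $b_i$ loose bundles, then $\kappa_i\le\kappa_{i+1}+1-b_i$. Summing gives $\sum b_i\le p-\kappa_1<p$. □

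For a firm guest $u$, let $s(u)$ count the firm guests of its class, including $u$, whose groups contain the value of $u$.

**PROPERTY 3.** *If a class has $a$ firm guests, the product of $s(u)$ over them is at least $a!$.*

PROOF. Of any two firm guests of the class, at least one has its value in the group of the other. Otherwise they are in different groups, and the bundle in the earlier group is loose.

As with tournament scores [5], any $t$ of the numbers $s(u)$ therefore sum to at least $t+\binom t2=1+\dots+t$. Sort the numbers as $s_1\le\dots\le s_a$. Then
$$\sum_t\ln\frac t{s_t}\le\sum_t\frac{t-s_t}{s_t}\le0.$$
The last step is summation by parts: the partial sums of $t-s_t$ are nonpositive, and $1/s_t$ is positive and nonincreasing. □

### 4.3 Analysis

Write $\eta(t)=t\ln(1/t)$.

**LEMMA 2.** *Consider a canonical seating with group sizes at most $L$. Suppose that it has $\alpha n$ guests in loose bundles and $\beta n$ firm guests, and let $\rho=\alpha+\beta$. Then*
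$$D\le D_0+\eta(1-\beta)+\eta(1-\rho)+\eta(\alpha)+\eta(\beta)+\beta+\rho\ln(L/l),\tag{5}$$
$$D\le\rho\,(1+\ln L).\tag{6}$$

PROOF. Let $Q$ attain $D_0$. Then $n(D-D_0)$ is the sum over all tuples of $\ln(Q/\hat N)$, evaluated at the tuple's cell.

*Firm guests.* At the cell of a firm guest $u$ of class $x$, we have $Q\le m_x/l$ and $\hat N\ge s(u)/L$. By Property 3 and $a!\ge(a/e)^a$, the $a_x$ firm guests of $x$ contribute at most $a_x\ln\frac{eLm_x}{la_x}$. By (1), all firm guests contribute at most
$$n\bigl(\eta(\beta)+\beta+\beta\ln(L/l)\bigr).$$

*Other tuples.* Divide these into *parts*, each being a loose bundle or the set of residents of a group. For a tuple $u$ in a part $P\subseteq G$, put $f(u)=|P|/|G|$. This is at most the weight of its class in $G$.

Suppose that a cell contains $N'$ of these tuples. At that cell, $\hat N$ is at least the sum of their $f(u)$, and hence at least $N'$ times their geometric mean. The total contribution of these tuples is therefore at most
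$$\sum_{\text{cells}}N'\ln\frac Q{N'}+\sum_{P}|P|\ln\frac{|G|}{|P|},\tag{7}$$
where $G$ denotes the group containing $P$.

We apply (1) three times. The first sum is at most $n\,\eta(1-\beta)$. The resident parts contribute at most $n\,\eta(1-\rho)$ to the second sum. There are at most $p\le n/l$ loose bundles by Property 2, so they contribute at most $n(\eta(\alpha)+\alpha\ln(L/l))$. This proves (5).

For (6), make every guest a part by itself and derive (7) with $N$ in place of $Q$. The expression now bounds $nD$, and its first sum vanishes. Residents contribute at most $n\,\eta(1-\rho)\le\rho n$, and each guest contributes at most $\ln L$. □

**THEOREM 2.** *For every eligible table, KL-Anatomize returns in polynomial time an $l$-diverse partition with*
$$D\le D_0+30\,F_l(\delta),\qquad\text{where }\delta=\min\{1,\ \sqrt{lD_0}+l/n\}.$$

PROOF. Take $L=2l$ in Lemma 2. We have $\eta(1-t)\le t$ and $\eta(\alpha)+\eta(\beta)\le\eta(\rho)+\rho\ln2$. So (5) gives
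$$D-D_0\le\rho\,\bigl(3+2\ln2+\ln(1/\rho)\bigr).$$
Together with (6), this yields $D\le D_0+5F_l(\rho)$.

Next, $\rho\le6\delta$. This is trivial if $\delta=1$. Otherwise $lD_0<1$, and (4) says that $y=E/n$ satisfies $y^2\le2lD_0(1+y)$. It follows that $y\le3\sqrt{lD_0}$, and Property 1 gives $\rho\le2y+l/n\le6\delta$.

On $(0,1]$, the function $F_l(t)$ is increasing and $F_l(t)/t$ is nonincreasing. Hence $F_l(\rho)\le6F_l(\delta)$. □

As $n\to\infty$, Theorems 1 and 2 agree up to an absolute constant for all $l$ and $\varepsilon$.

**COROLLARY 1.** *For fixed $l$, KL-Anatomize achieves $D\le OPT+O(\sqrt{OPT})$ and has approximation ratio $O(n)$.*

PROOF. If $E=0$, no tuple is moved and every group lies within a class, so $D=0$. Otherwise (4) gives $D_0\ge1/(4ln^2)$. Then $\delta=O(\sqrt{D_0})$, so $D\le D_0+O(\sqrt{D_0})=O(nD_0)$. Both claims follow from $D_0\le OPT$. □

**THEOREM 3.** *For every eligible table, one can compute in polynomial time an $l$-diverse partition with the same RCE as Anatomize and with $D\le D_0+2.43$. If $l$ divides $n$, then $D\le D_0+1+2/e$.*

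PROOF. Sort all tuples by value, deal them cyclically into $q$ groups, and mark every tuple as a guest. By eligibility, this is a plan. Its group sizes are at most $L=\lceil n/q\rceil\le2l$. Compute a canonical seating.

A group $G$ with distinct values has RCE $|G|-1$. The total is $n-q$, exactly as for *Anatomize*. With $\rho=1$, inequality (5) becomes
$$D-D_0\le2\eta(\alpha)+\eta(\beta)+\beta+\ln(L/l)\le2/e+1+\ln(L/l).$$
This is below $2.43$, and its last term vanishes if $l$ divides $n$. □

## 5. HARDNESS OF APPROXIMATION

Theorem 1 concerns tables on which every partition is far from the floor. We now show that an equally large gap, for fixed $l$, separates the best partition from those that can be found efficiently.

**THEOREM 4.** *Assume P ≠ NP, and fix $l\ge4$ and $\varepsilon\in(0,1]$.*

1. *No polynomial-time algorithm guarantees $D\le OPT+c_l\sqrt\varepsilon$ on all eligible tables with $OPT\le\varepsilon$. Here $c_l>0$ depends only on $l$.*
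2. *If $l$ is even, the same holds with $c\min\{1,\sqrt{l\varepsilon}\}$ in place of $c_l\sqrt\varepsilon$. Here $c>0$ is an absolute constant.*
3. *For any constant $\beta>0$, no polynomial-time algorithm has approximation ratio $n^{1-\beta}$.*

By Part 2, a fixed additive error cannot be avoided even when $OPT$ is arbitrarily small, provided that $l$ is even and at least $1/\varepsilon$.

### 5.1 The Construction

Feige [2, Proposition 2.1.2] considers formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

Replace the five occurrences of each variable by five new variables, linked by a cycle of implications. The resulting formula has $M$ clauses and $V\le M$ variables. Each variable occurs twice with one sign and once with the other. Two clauses share at most one variable.

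An assignment violating $t$ new clauses yields one violating at most $5t$ old clauses, by reading each old variable from its first copy. So for $\gamma=\gamma_0/20$, it is NP-hard to distinguish *yes-instances*, which are satisfiable, from *no-instances*, in which at least $\gamma M$ clauses are always violated.

Our tables have a class for each clause, a class for each variable, and one *sink* class. A single QI attribute names the class. There are two special values $\star_1,\star_2$, and all other values and their tuples are *ordinary*. A class *holds* an ordinary value if it has a tuple with that value. It never has more than one such tuple.

A *port* is a set of ordinary values held by two designated classes.

- Each occurrence of a variable has a *literal port*, held by the clause class and the variable class.
- Each variable has two *spare ports*, held by the variable class and the sink.

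Ports are disjoint, except that two literal ports for opposite occurrences of a variable have an *overlap*. The two overlaps belonging to a variable are disjoint. Finally, classes are padded with *private* values, each held by one class only.

Let $h\ge7$ and $k=l-2$, and put $w=k/2$ when $l$ is even. Table 2 specifies two versions of the construction. A triple lists a class's numbers of ordinary tuples, $\star_1$-tuples and $\star_2$-tuples.

| | $T_1$ (any $l\ge4$) | $T_2$ (even $l\ge4$) |
|---|---|---|
| port size | $k$ | $3w$ |
| overlap size | $1$ | $w$ |
| clause class | $(hk,\ h+1,\ h-1)$ | $((2h+1)w,\ h+1,\ h)$ |
| variable class | $(hk,\ h,\ h)$ | $(2hw,\ h,\ h)$ |
| sink | $M\cdot(hk,\ h-1,\ h+1)$ | $M\cdot((2h+1)w,\ h,\ h+1)$ |

**Table 2: Parameters of the reduction**

Since $h\ge7$, every class has room for its ports. Both tables are eligible, and $2lhM\le n\le4lhM$. Each special value occurs exactly $n/l$ times.

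We will repeatedly use the following facts.

- By Lemma 1, each group of an $l$-diverse partition has $tl$ tuples for some integer $t$. It has $t$ copies of each special value and $tk$ ordinary tuples. Thus it contains at least $k$ distinct ordinary values.
- An ordinary value has at most three holders. If it has three, two of them are clause classes.
- The ordinary values common to two clause classes form at most one overlap. Those common to a clause class and a variable class form at most one literal port. A clause class has none in common with the sink, and two variable classes have none in common.

### 5.2 Satisfiable Formulas

**LEMMA 3.** *For a yes-instance, both tables have $OPT\le2/(lh^2)$.*

PROOF. Fix a satisfying assignment and select one true literal in each clause. For each selected literal, use its port and one previously unused spare port of its variable. A variable has $u\le2$ selected occurrences, all of the same sign. The used ports are therefore disjoint.

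For each used port, form a group containing the port's tuples from both designated classes. Call the clause class *first* in a literal port, and the variable class *first* in a spare port. Add special tuples as follows.

- In $T_1$, the first class supplies two copies of $\star_1$, and the second supplies two copies of $\star_2$.
- In $T_2$, the first class supplies $\star_1,\star_1,\star_2$, and the second supplies $\star_1,\star_2,\star_2$.

These groups are $l$-diverse, and both classes have weight $1/2$.

What remains of each class forms one group. It has $tk$ distinct ordinary values and $t$ copies of each special value. Here $t=h-1$ for a clause and $t=M(h-1)$ for the sink. For a variable, $t=h-2u$ in $T_1$ and $t=h-3u$ in $T_2$. So these groups are $l$-diverse too.

Every ordinary cell is reconstructed exactly, and $\hat N(x,\star_i)=m_x/l$. By (2), a clause class contributes at most $2/h$ to $nD$, a variable class contributes nothing, and the sink contributes at most $2M/h$. Divide by $n\ge2lhM$. □

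### 5.3 Unsatisfiable Formulas

In $T_1$, a clause class must share a group in order to balance its special values. Doing so cheaply amounts to selecting a literal.

**LEMMA 4.** *For a no-instance, $T_1$ has $OPT\ge\gamma/(144\,l^3h)$.*

PROOF. Fix an $l$-diverse partition. A group is *flawed* if some class meeting it does not hold one of its ordinary values.

Consider a flawed group $G$ that meets $p$ classes, including a clause class. Count the pairs consisting of an ordinary tuple of $G$ and a class that meets $G$ but does not hold that tuple's value. By (3), each pair contributes at least $1/|G|$ to $nD$.

The group has at least $|G|/2$ ordinary tuples. If $p\ge4$, there are at least $(p-3)|G|/2\ge p|G|/8$ pairs. Otherwise $p\in\{2,3\}$. The clause class and another class in $G$ have at most $k$ ordinary values in common, which account for at most $3k$ tuples. The number of pairs is then at least
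$$\max\{1,\ |G|/2-3k\}\ge|G|/(6k+2).$$
In both cases $G$ contributes at least $p/(18l)$. Hence at most $18l\cdot nD$ clause classes meet a flawed group.

By (3), at most $18l^2\cdot nD$ clause classes have a cell with $N=1$ and $\hat N\le1-1/(3l)$. Call a clause class *clean* if it is in neither of these two collections.

A clean class $x$ has unequal numbers of the two special values, so it shares some group $G_x$ with another class. All classes meeting $G_x$ hold its $k\ge2$ or more ordinary values. Hence $G_x$ meets only $x$ and one variable class, and its ordinary values are exactly their literal port. It has at most $3k$ ordinary tuples, so $|G_x|\le3l$. Let $x$ select that literal.

Suppose that clean classes $x,x'$ select opposite literals, and let $v$ be the value in their overlap. One tuple with value $v$ lies in $G_x$, and another lies in $G_{x'}$. A group meeting both $x$ and $x'$ would be flawed, so the group of the third tuple misses one of them, say $x$. Then $\hat N(x,v)$ equals the weight of $x$ in $G_x$. This is at most $1-1/(3l)$, contradicting cleanness.

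The clean clauses are thus simultaneously satisfiable. Consequently $\gamma M\le36l^2nD$, and the lemma follows from $n\le4lhM$. □

In $T_2$, the number of ordinary tuples in a clause class is $k/2$ away from a multiple of $k$. We show that a constant fraction of the clauses must each lose $\Omega(l)$.

**LEMMA 5.** *For a no-instance, $T_2$ has $OPT\ge c_1/h$, where $c_1>0$ is an absolute constant.*

PROOF. Fix an $l$-diverse partition and put $\zeta=\gamma/8000$.

**Discarding inaccurate values.** An ordinary value $v$ is *bad* if $\sum_x|N(x,v)-\hat N(x,v)|>\zeta$. If there are $B$ bad values, (2) gives
$$nD\ge B\zeta^2/6.\tag{8}$$
The definition also implies the following.

(∗) *In a group containing an ordinary value $v$ that is not bad, the classes not holding $v$ have total weight at most $\zeta$.*

A group is *crowded* if two clause classes have weight above $\zeta$ in it. By (∗), a crowded group contains at most $w$ ordinary values that are not bad. It therefore contains at least $w$ bad ones. Each bad value occurs in at most three groups, so at most $3B$ other ordinary values occur in crowded groups. Call an ordinary value *sound* if it is not bad and occurs in no crowded group.

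**Rounding the weights.** Let a clause class $x$ hold a sound value $v$. For each tuple with value $v$, take the weight of $x$ in that tuple's group. List these weights as $s_1\ge s_2\ge s_3$, padding with zeros.

We have $s_3\le\zeta$. Indeed, if there are three tuples, another clause class $x'$ holds $v$. Since $\hat N(x',v)\ge1-\zeta>3\zeta$, the class $x'$ has weight above $\zeta$ in one of their groups, and that group is not crowded. It follows that $|s_1+s_2-1|\le2\zeta$.

Choose $\tau$ uniformly from $[0.3,0.4]$. A sound value is *borderline* if $|s_2-\tau|\le2\zeta$ for some clause class holding it. Private values have $s_2=0$ and are never borderline. There are at most $9wM$ pairs of a clause class and one of its port values. So we can fix $\tau$ with at most $360\zeta wM$ borderline values.

Call the remaining sound values *regular*, and all other ordinary values *irregular*. The number $I$ of irregular values satisfies
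$$I\le4B+360\zeta wM.$$

A group is *high* for a clause class $x$ if the weight of $x$ exceeds $1-\tau$. It is *middle* for $x$ if the weight lies in $[\tau,1-\tau]$. For a regular value $v$ held by $x$, there are two possibilities.

- If $s_2<\tau-2\zeta$, exactly one tuple with value $v$ is in a high group, and none is in a middle group.
- If $s_2>\tau+2\zeta$, exactly two are in middle groups, and none is in a high group. We say that $x$ *splits* $v$.

By (∗), regular values not held by $x$ occur in neither kind of group.

Let $z_x$ be the number of irregular values held by $x$, plus the number of tuples with irregular values in groups that are high or middle for $x$. A group is high or middle for at most three classes. Hence $\sum_xz_x\le(2+9)I=11I$.

**Selecting a literal.** Suppose that $z_x<w$. Let $R$ be a port of $x$, shared with the variable class $y$. Let $r_R$ count the values in $R$ that $x$ splits, and let $\mathcal M_R$ be the family of groups that are middle for $x$ and contain such a value.

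In a group of $\mathcal M_R$, the class $x$ has weight at most $1-\tau$. Any other clause class holding the split value has weight at most $\zeta$, and its non-holders have total weight at most $\zeta$. So $y$ has weight at least $\tau-2\zeta>\zeta$. By (∗), all regular values in the group lie in $R$.

The families $\mathcal M_R$ for the ports of $x$ are therefore disjoint. The groups of $\mathcal M_R$ contain $2r_R+z_R$ ordinary tuples, where $z_R$ counts those with irregular values. This number is a multiple of $k=2w$. If $\mathcal M_R$ is nonempty, it contains at least $2w$ distinct ordinary values, so $r_R+z_R\ge2w$. Since $r_R\le3w$ and $z_R<w$, we obtain
$$2r_R+z_R\in\{0,\ 4w,\ 6w\}.$$

Let $z'$ count the irregular values held by $x$, and let $z''$ count the tuples with irregular values in its high groups. Those groups contain
$$(2h+1)w-z'-\sum_Rr_R+z''$$
ordinary tuples, again a multiple of $2w$. If no port had $2r_R+z_R=6w$, then
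$$w-z'+z''+\tfrac12\sum_Rz_R$$
would also be a multiple of $2w$. But it lies strictly between $0$ and $2w$, because $z'+z''+\sum_Rz_R\le z_x<w$.

Some port thus has $r_R=3w-z_R/2$. Let $x$ select its literal. Fewer than $w/2$ values of that port are not split by $x$.

**Consistency.** Suppose that two classes select opposite literals. Their overlap has $w$ values, so both classes split some value $v$ in it. Two of the three tuples with value $v$ lie in middle groups for one class, and two lie in middle groups for the other. Some group containing $v$ is then middle for both. That group is crowded, contradicting the soundness of $v$.

The clauses with $z_x<w$ are therefore simultaneously satisfiable. Hence
$$\gamma Mw\le\sum_xz_x\le44B+3960\,\zeta wM,$$
which gives $B\ge\gamma wM/88$. Now use (8), $w\ge l/4$ and $n\le4lhM$ to obtain $D\ge\gamma\zeta^2/(8448\,h)$. □

PROOF OF THEOREM 4. For Part 1, use $T_1$ with $\kappa=\gamma/(144l^3)$ and $\delta=\sqrt\varepsilon$. For Part 2, use $T_2$ with $\kappa=c_1$ and $\delta=\min\{1,\sqrt{l\varepsilon}\}$. In both cases set $h=\lceil7/(\kappa\delta)\rceil\le8/(\kappa\delta)$.

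By Lemma 3, a yes-instance has $OPT\le\min\{\varepsilon,\ \kappa/(2h)\}$. By Lemma 4 or 5, a no-instance has $OPT\ge\kappa/h$. The gap is at least $\kappa^2\delta/16$. An algorithm with additive error $\kappa^2\delta/17$ on tables with $OPT\le\varepsilon$ would distinguish the two cases.

For Part 3, use $T_1$ with $h=M^t$ for a constant $t$. The table has polynomial size, and the bounds of Lemmas 3 and 4 differ by a factor $\Omega(h)=\Omega(n^{t/(t+1)})$. Choose $t>1/\beta$. □

## 6. CONCLUSIONS

Anatomy can retain all but a constant number of nats per tuple of what the limit $1/l$ allows, without increasing the RCE of *Anatomize*. A multiplicative guarantee comparable to $1+1/n$, however, is out of reach for KL-divergence. For fixed $l\ge4$, the best polynomial-time ratio is $n^{1-o(1)}$ unless P = NP. The same square root governs both the distance from the floor to the best partition and the distance from the best partition to an efficiently computable one.

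Several questions remain. Our hardness results do not cover $l=2$, $l=3$, or a sensitive domain of bounded size. For even $l$, Theorems 2 and 4 differ by the factor $1+\ln\min\{l,1/\delta\}$, and for odd $l$ we have not determined how the hardness depends on $l$. Our algorithms also rely on minimum-cost flow, and it would be useful to obtain their guarantees with the linear I/O cost of *Anatomize*.
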